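# Optimal accuracy of multi-clustering by topology design in oscillatory networks with weak adaptive coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately non-identical Kuramoto oscillators with weak adaptive coupling can be grouped into $m$ prescribed clusters when only the unweighted interconnection graph may be chosen. Let $\mu$ be the plasticity gain, $d$ a bound on the in-degrees, and $\Delta\ge\mu$ the frequency mismatch within clusters. Assume that $\mu d$ and $\Delta/(\mu d)$ are small, that each cluster has at least $d/m$ nodes, and that the learning rule is positive at zero and has a nonzero first harmonic. For almost all nominal cluster frequencies, the best phase error that can be guaranteed has the order
$$\Delta+d^{-(m-1)}+\mu(\mu d)^{-1/(m-1)},$$
up to a power of $\log d$ and uniformly in the network size. For the Hebbian rule and a dense set of nominal frequencies, the logarithm is absent. The lower bound covers all admissible graphs and all initial states. The upper bound is attained on an exponentially stable invariant torus of a network whose unequal inter-cluster degrees cancel the unequal frequencies. With static coupling, the optimum has the order $\Delta/(\mu d)$.

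## I. Introduction

Neural populations form synchronized groups although their members are not identical and their synapses keep changing. Kuramoto networks with adaptive coupling are a standard model of this behavior. They raise a design question: given the oscillators and the plasticity law, how well can a desired grouping be enforced by deciding which links are present?

Feketa, Schaum, and Meurer [1] study invariant tori on which the phases coincide within every cluster. Besides a bound on the plasticity, they assume that

- **(A1)** the nodes of a cluster have the same natural frequency;
- **(A2)** the nodes of a cluster receive equally many links from any given other cluster.

Their design method adds and removes links until (A2) holds. Stability is treated in [2] under the same two assumptions. The paper [1] ends by suggesting that plasticity might allow other relations between frequencies and topology, and it asks about the corresponding tori and their stability.

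For static coupling, the counterparts of (A1) and (A2) are studied in [3], [4], and sufficient conditions for approximate clustering are given in [5], [6]. Optimization of a static network for the synchrony of non-identical oscillators is addressed in [7].

Our construction builds on two known effects. First, adaptive links between drifting clusters shift their mean frequencies, as computed by Berner, Schöll, and Yanchuk [8]. Second, a degree-dependent frequency shift can cancel a mismatch. Kundu et al. [9] use this for full synchronization of static networks with phase lags and real weights. In the model of [1] the weights cannot be assigned, and only integer numbers of links can be chosen. This resembles the approximation of real weights by subset sums in neural network pruning [10].

We find how far the design problem of [1] can be solved without (A1) and (A2), for weak coupling and non-resonant cluster frequencies. Exact clustering is then impossible. However, a node can combine the $m-1$ different shifts supplied by the other clusters, which makes the design a problem of Diophantine approximation. For instance, under the hypotheses of Theorem 3 with $\Delta=\mu\le d^{-m}$, the optimal error is $d^{-(m-1)}$ up to logarithms. Networks satisfying (A2), like static networks, cannot guarantee an order better than $d^{-1}$. To our knowledge, neither this gain nor its limit has been established before.

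Section II introduces the model and the tools. Section III proves the matching bounds. Section IV compares adaptive and static designs, and Section V discusses the limitations.

### Notation

The $m$-dimensional torus is $\mathcal T_m$. We write $\|\cdot\|$ for the $\ell^1$ norm, $|\cdot|_\infty$ for the maximum norm, and $\langle\cdot,\cdot\rangle$ for the scalar product.

Positive constants may change from line to line. The constant $C_0$ depends only on the learning rule $\Gamma$ and the decay rate $\gamma$. The constants $c,C,C_1,C_2$ may also depend on the nominal frequencies $\bar w$, including $m$ and the constants in (H2) below. None of them depends on $N,d,\mu,\Delta$, or the graph.

For a function of time, $f=O_0(a)$ means $\limsup_{t\to\infty}|f(t)|\le C_0a$. The notation $f=O(a)$ means the same with $C$ in place of $C_0$.

## II. Adaptive networks of non-identical oscillators

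### A. The network and its clustering error

Let $A=[a_{ij}]$ be an $N\times N$ matrix with entries in $\{0,1\}$ and zero diagonal. As in [1], consider
$$
\begin{aligned}
\dot\theta_i&=w_i+\sum_j a_{ij}k_{ij}\sin(\theta_j-\theta_i),\\
\dot k_{ij}&=-\gamma k_{ij}+\mu\Gamma(\theta_j-\theta_i)\qquad(a_{ij}=1).
\end{aligned}\tag{1}
$$
Here $\mu,\gamma>0$, and $\Gamma\in C^1(\mathcal T_1)$ is not identically zero and satisfies $|\Gamma|,|\Gamma'|\le\delta$. The Hebbian rule is $\Gamma=\cos$. Static coupling is the case $\Gamma\equiv1$, $k_{ij}\equiv\mu/\gamma$. For an integer $d\ge1$, let $\mathcal A_d$ be the set of adjacency matrices with row sums at most $d$.

Fix a partition $\mathcal P_1,\dots,\mathcal P_m$ of the nodes, with $m\ge2$, and pairwise distinct nominal frequencies $\bar w_1,\dots,\bar w_m$. Put $\Omega_{sr}=\bar w_r-\bar w_s$ and
$$W_\Delta=\{w\in\mathbb R^N:\ |w_i-\bar w_s|\le\Delta\ \text{ for all } s \text{ and } i\in\mathcal P_s\}.$$
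Choose a node $i_s$ in each cluster. We use the coordinates $\varphi_s=\theta_{i_s}$ and $e_i=\theta_i-\varphi_s$ for $i\in\mathcal P_s$, and write $\psi_{sr}=\varphi_r-\varphi_s$.

**Definition 1.** The *error* of a solution of (1) is
$$\varepsilon=\limsup_{t\to\infty}\ \max_s\max_{i,j\in\mathcal P_s}\operatorname{dist}_{\mathcal T_1}(\theta_i(t),\theta_j(t)).$$
A *stable cluster torus of accuracy $\bar\varepsilon$* is a locally exponentially stable invariant graph $(e,k)=u(\varphi)$, with $u$ continuous on $\mathcal T_m$, such that all solutions starting near it have $\varepsilon\le\bar\varepsilon$.

### B. The effect of a single link

Suppose that the phase difference $\psi$ across a link grows at a constant rate $\Omega\ne0$. The coupling strength then approaches $\mu U_\Omega(\psi)$, where
$$U_\Omega(\psi)=\int_0^\infty e^{-\gamma\tau}\Gamma(\psi-\Omega\tau)\,d\tau,\qquad \Omega U_\Omega'+\gamma U_\Omega=\Gamma.\tag{2}$$
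Both $|U_\Omega|$ and $|U_\Omega'|$ are at most $\delta/\gamma$.

Let $\alpha\cos\psi+\beta\sin\psi$ be the first harmonic of $\Gamma$. Comparing Fourier coefficients in (2) shows that the mean of $U_\Omega(\psi)\sin\psi$ is
$$h(\Omega)=\frac{\alpha\Omega+\beta\gamma}{2(\gamma^2+\Omega^2)}.$$
Thus the link shifts the frequency of its target by $\mu h(\Omega)$ on average (compare [8]). The shifts available to $\mathcal P_s$ form the vector
$$h_s=(h(\Omega_{sr}))_{r\ne s}\in\mathbb R^{m-1}.$$

The link also causes an oscillation. It is described by the $2\pi$-periodic function $V_{sr}$ of mean zero with
$$\Omega_{sr}V_{sr}'(\psi)=U_{\Omega_{sr}}(\psi)\sin\psi-h(\Omega_{sr}).\tag{3}$$
This function is not constant. Otherwise, (3) at $\psi=0$ would give $h(\Omega_{sr})=0$. Then $U_{\Omega_{sr}}\equiv0$, and $\Gamma\equiv0$ by (2).

### C. Auxiliary results

**Theorem 1** (Minkowski; see [11]). *Let $\mathcal K\subset\mathbb R^p$ be a convex body symmetric about the origin. Let $\lambda_j$ be the least $\lambda$ such that $\lambda\mathcal K$ contains $j$ linearly independent integer vectors. Then $\lambda_1\cdots\lambda_p\operatorname{vol}\mathcal K\le2^p$.*

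**Theorem 2** (Gale [12]). *Let $(a_i)$ and $(a_j')$ be finite sequences of nonnegative integers with the same sum $\Sigma$. They are the degrees of the two sides of a simple bipartite graph if and only if*
$$\sum_{i\in I}a_i+\sum_{j\in I'}a_j'\le\Sigma+|I||I'|$$
*for all index sets $I,I'$.*

We also use the following consequence of variation of constants, valid for $\lambda>0$:
$$\dot y=-\lambda y+f\quad\Longrightarrow\quad\limsup_{t\to\infty}|y|\le\lambda^{-1}\limsup_{t\to\infty}|f|.\tag{4}$$

## III. Accuracy of multi-clustering in adaptive networks

### A. Main result

**Theorem 3.** *Let $\Gamma(0)>0$, and let the nominal frequencies satisfy:*

- **(H1)** *$\Omega_{sr}/\Omega_{sr'}$ is irrational whenever $s,r,r'$ are distinct;*
- **(H2)** *there are $c_*>0$ and $\kappa\ge0$ such that, for all $s$ and all nonzero $b\in\mathbb Z^{m-1}$,*
$$|\langle b,h_s\rangle|\ge c_*\|b\|^{2-m}\log^{-\kappa}(2+\|b\|).$$

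*Then there are $c,C>0$ with the following property. Suppose that*

- **(H3)** *$\mu d\le c$, $\ \mu\le\Delta\le c\mu d$, and $|\mathcal P_s|\ge d/m$ for all $s$,*

*and put*
$$E=\Delta+d^{-(m-1)}+\mu(\mu d)^{-1/(m-1)}.\tag{5}$$

*(i) For all $w\in W_\Delta$ outside a subset of relative volume at most $2^{m-N}$, every solution of (1) with any $A\in\mathcal A_d$ has error $\varepsilon\ge cE$.*

*(ii) For every $w\in W_\Delta$ there is $A\in\mathcal A_d$ for which (1) has a stable cluster torus of accuracy $CE(\log d)^{\kappa(m-2)}$. If the clusters have equal sizes and $d=N$, then $A$ can be chosen symmetric.*

**Proposition 1.** *If $(\alpha,\beta)\ne(0,0)$, then almost every $\bar w\in\mathbb R^m$ satisfies (H1) and (H2) with $\kappa=2$. For $\Gamma=\cos$, a dense set of vectors $\bar w$ satisfies them with $\kappa=0$.*

**Remark 1.** Each term in (5) has its own cause.

- The links that cancel a mismatch on average produce oscillations of at least the order of that mismatch. This gives $\Delta$.
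- With at most $d$ links per node, the available shifts form a finite set with gaps. This gives $d^{-(m-1)}$.
- A finer cancellation needs larger degree differences, which increase the oscillations. The balance between these effects gives the third term.

**Remark 2.** The smallness of $\mu d$ keeps the clusters drifting relative to each other. The restriction $\Delta\le c\mu d$ is needed up to its constant, since two nodes with $|w_i-w_j|>2\mu d\delta/\gamma$ drift apart in every network of $\mathcal A_d$.

### B. Proof of Theorem 3

We first introduce two numbers that measure how far a network is from exact clustering. They bound the error of every network from below (Lemma 2) and that of suitable networks from above (Lemma 3). We then optimize them, by counting for part (i) and by a lattice argument for part (ii).

For $i\in\mathcal P_s$ and $r\ne s$, let $d_{ir}=\sum_{j\in\mathcal P_r}a_{ij}$. Define
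$$b_i=(d_{ir}-d_{i_sr})_{r\ne s},\qquad g_i=w_i-w_{i_s}+\mu\langle b_i,h_s\rangle,$$
$$B=\max_i\|b_i\|,\qquad G=\max_i|g_i|.$$
Conditions (A1) and (A2) together are equivalent to $B=G=0$.

Write $k_{ij}=\mu x_{ij}$, and for $i\in\mathcal P_s$ put
$$J_i=\mu\sum_{j\notin\mathcal P_s}a_{ij}x_{ij}\sin(\theta_j-\theta_i),\qquad v_i=\mu\sum_{r\ne s}b_{ir}V_{sr}(\psi_{sr}).$$
For a solution with $\varepsilon<1$, we lift the phases to $\mathbb R$ so that $\limsup|e_i|\le\varepsilon$.

**Lemma 1.** *Let $A\in\mathcal A_d$, $w\in W_\Delta$, and $\Delta\le\sigma:=\mu d$. Suppose that every node receives at most $d'$ inter-cluster links. Along any solution with $\varepsilon<1$, we have $\dot\psi_{sr}=\Omega_{sr}+O_0(\sigma)$ and*
$$w_i-w_{i_s}+J_i-J_{i_s}=g_i+\dot v_i+O_0(\mu d'\varepsilon)+O(\sigma\mu B).\tag{6}$$

*Proof.* By (4), $x_{ij}=O_0(1)$. Hence $\dot\varphi_s=\bar w_s+O_0(\sigma)$, which gives the first claim.

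Let $X_{sr}$ solve $\dot X_{sr}=-\gamma X_{sr}+\Gamma(\psi_{sr})$. For $i\in\mathcal P_s$ and $j\in\mathcal P_r$, we have $\theta_j-\theta_i=\psi_{sr}+O_0(\varepsilon)$. So (4) gives $x_{ij}=X_{sr}+O_0(\varepsilon)$, and therefore
$$J_i-J_{i_s}=\mu\sum_{r\ne s}b_{ir}X_{sr}\sin\psi_{sr}+O_0(\mu d'\varepsilon).$$
By (2), the difference $y=X_{sr}-U_{\Omega_{sr}}(\psi_{sr})$ satisfies
$$\dot y=-\gamma y-U'_{\Omega_{sr}}(\psi_{sr})(\dot\psi_{sr}-\Omega_{sr}),$$
so $y=O_0(\sigma)$. Now (3) yields
$$X_{sr}\sin\psi_{sr}=h(\Omega_{sr})+\frac{d}{dt}V_{sr}(\psi_{sr})+O(\sigma).$$
Substitution proves (6). ∎

**Lemma 2.** *Let $A\in\mathcal A_d$, $w\in W_\Delta$, and $\Delta\le\mu d$. Every solution satisfies*
$$G\le\mu d\,(C_0\varepsilon+C\mu B).\tag{7}$$
*If, in addition, (H1) holds and $\mu d\le c$, then*
$$\varepsilon\ge c\Big(\mu B+\frac{G}{\mu d}+\max_s\max_{i\in\mathcal P_s}|w_i-w_{i_s}|\Big).\tag{8}$$

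*Proof.* Put $\sigma=\mu d$. We always have $\mu B\le2\sigma$ and $G\le C_0\sigma$, so both claims hold if $\varepsilon\ge1$.

Let $\varepsilon<1$. The intra-cluster input of each node is $O_0(\sigma\varepsilon)$. By Lemma 1,
$$\frac{d}{dt}(e_i-v_i)=g_i+O_0(\sigma\varepsilon)+O(\sigma\mu B).$$
Since $e_i-v_i$ is bounded, its derivative cannot stay away from zero for all large $t$. This proves (7), and it follows that
$$\frac{d}{dt}(e_i-v_i)=O\big(\sigma(\varepsilon+\mu B)\big).\tag{9}$$

Next we show that oscillations coming from different clusters cannot cancel. For $b\in\mathbb R^{m-1}$ with $\|b\|=1$ and $\chi\in\mathcal T_{m-1}$, let
$$f_{b,\chi}(t)=\sum_{r\ne s}b_rV_{sr}(\chi_r+\Omega_{sr}t).$$
Choose $r$ with $b_r\ne0$, and $l\ne0$ such that the Fourier coefficient $\hat V_{sr}(l)$ is nonzero. The Fourier series converge absolutely. By (H1), the mean of $f_{b,\chi}(t)e^{-\mathrm il\Omega_{sr}t}$ over $[0,\infty)$ is therefore $b_r\hat V_{sr}(l)e^{\mathrm il\chi_r}\ne0$. Thus $f_{b,\chi}$ is not constant on $[0,\infty)$. By compactness of the set of pairs $(b,\chi)$, there are $T,c'>0$, depending only on $\Gamma,\gamma,\bar w$, such that
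$$\max_{0\le t\le T}|f_{b,\chi}(t)-f_{b,\chi}(0)|\ge c'\quad\text{for all } s,b,\chi.$$

Take $i$ with $\|b_i\|=B$. For large $t_0$ and $0\le t\le T$, Lemma 1 gives
$$|\psi_{sr}(t_0+t)-\psi_{sr}(t_0)-\Omega_{sr}t|\le C\sigma.$$
Hence two values of $v_i$ on $[t_0,t_0+T]$ differ by at least $(c'-C\sigma)\mu B$. Comparing with (9) and letting $t_0\to\infty$, we get
$$(c'-C\sigma)\mu B\le2\varepsilon+C\sigma(\varepsilon+\mu B).$$
For small $\sigma$ this gives $\mu B\le C\varepsilon$. Then (7) gives $G\le C\sigma\varepsilon$. Finally, $|w_i-w_{i_s}|\le G+C\mu B\le C\varepsilon$ for every $i\in\mathcal P_s$. ∎

We say that $A$ has *cores of size $n$* if each $\mathcal P_s$ contains a set $K_s$ of $n\ge1$ nodes such that the intra-cluster links into any $i\in\mathcal P_s$ come exactly from $K_s\setminus\{i\}$.

**Lemma 3.** *Let $\Gamma(0)>0$. There is $\eta\in(0,1)$, depending only on $\Gamma$ and $\gamma$, with the following property. Suppose that $A$ has cores of size $n$ and that every node receives at most $\eta n$ inter-cluster links. If $\mu n\le\eta$, $w\in W_\Delta$, and $\Delta\le\eta\mu n$, then (1) has a stable cluster torus of accuracy*
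$$C_0\frac{G}{\mu n}+C\mu B.\tag{10}$$

*Proof.* We use the Lyapunov–Perron method (see [13]) in a norm that makes the estimates independent of the dimension.

*Setup.* Put $x^0=\Gamma(0)/\gamma$ and $\rho=\mu nx^0$. Let $\bar e_s$ be the mean of $e_j$ over $K_s$. The intra-cluster input of $i\in\mathcal P_s$ is $\rho(\bar e_s-e_i)+S_i$, where
$$S_i=\mu\sum_{j\in K_s\setminus\{i\}}\big[x_{ij}\sin(e_j-e_i)-x^0(e_j-e_i)\big].$$
System (1) becomes
$$
\begin{aligned}
\dot\varphi_s&=a_s:=w_{i_s}+\rho\bar e_s+S_{i_s}+J_{i_s},\\
\dot e_i&=\rho(-e_i+F_i),\qquad \rho F_i:=w_i-w_{i_s}+S_i-S_{i_s}+J_i-J_{i_s},\\
\dot x_{ij}&=\gamma(-x_{ij}+F_{ij}),\qquad \gamma F_{ij}:=\Gamma(\theta_j-\theta_i).
\end{aligned}\tag{11}
$$
With $y=(e,x)$, the last two lines read $\dot y_l=\lambda_l(-y_l+F_l)$, where $\lambda_l\in\{\rho,\gamma\}$.

For $0<\zeta\le1/4$, set $\eta=\zeta^2$. Let $\mathcal Y$ be the box defined by $|e_i|\le\zeta$, by $|x_{ij}-x^0|\le4\delta\zeta/\gamma$ on intra-cluster links, and by $|x_{ij}|\le2\delta/\gamma$ on inter-cluster links. For $Z=(\varphi,y)$, and for its parts, use the norm
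$$\|Z\|_*=\max\Big\{\frac{|\varphi|_\infty}{8},\ |e|_\infty,\ \frac{\gamma|x|_\infty}{72\delta}\Big\}.$$
Each difference $\theta_j-\theta_i$ is $18$-Lipschitz in this norm. On $\mathbb R^m\times\mathcal Y$, termwise estimates give
$$|S_i|\le C_0\rho\zeta|e|_\infty,\qquad\operatorname{Lip}S_i\le C_0\rho\zeta,$$
$$|w_i-w_{i_s}|+|J_i|+\operatorname{Lip}J_i\le C_0\rho\zeta^2,$$
with $C_0$ independent of $\zeta$. For sufficiently small $\zeta$ we therefore have:

- $F$ takes values in the box concentric with $\mathcal Y$ and of half its size, so $\mathbb R^m\times\mathcal Y$ is forward invariant;
- $F$ is $\frac14$-Lipschitz and $a$ is $\frac\rho4$-Lipschitz in $\|\cdot\|_*$;
- $\rho\le\gamma$, so $\lambda_l\ge\rho$ for all $l$.

*Existence.* Consider the continuous curves $Z:(-\infty,0]\to\mathbb R^m\times\mathcal Y$ for which $\sup_te^{\rho t/2}\|Z(t)\|_*$ is finite. They form a complete metric space under this weighted norm. For $\xi\in\mathbb R^m$, map $Z$ to the curve with components
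$$\xi-\int_t^0a(Z(\tau))\,d\tau,\qquad\int_{-\infty}^t\lambda_le^{-\lambda_l(t-\tau)}F_l(Z(\tau))\,d\tau.$$
The two parts have Lipschitz constants at most $\frac\rho4\cdot\frac2\rho=\frac12$ and $\frac{\lambda_l}{4(\lambda_l-\rho/2)}\le\frac12$. So the map has a unique fixed point. It is the only solution of (11) with $\varphi(0)=\xi$ and $y(t)\in\mathcal Y$ for all $t\le0$.

Define $u(\xi)=y(0)$. Uniqueness and forward invariance show that $u$ is $2\pi$-periodic in each argument and that its graph is invariant. The fixed points for $\xi$ and $\xi'$ are at distance at most $2\|\xi-\xi'\|_*$, and their $y$-parts are at distance at most half of that. Hence $u$ is $1$-Lipschitz. Its values lie in the interior of $\mathcal Y$.

*Stability.* Let $Z$ be a solution with $y(0)\in\mathcal Y$, and put $D_0=\|y(0)-u(\varphi(0))\|_*$. Given $T>0$, let $Z'=(\varphi',y')$ be the solution on the graph with $\varphi'(T)=\varphi(T)$. Set
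$$\Theta=\max_{0\le t\le T}e^{\rho t/2}\|Z(t)-Z'(t)\|_*.$$
Integrating backward from $T$ gives $e^{\rho t/2}\|\varphi-\varphi'\|_*\le\Theta/2$. In particular, $\|y(0)-y'(0)\|_*\le D_0+\Theta/2$. Integrating forward bounds the $l$-th weighted component of $e^{\rho t/2}(y-y')$ by
$$\vartheta\,(D_0+\Theta/2)+(1-\vartheta)\,\Theta/2,\qquad\vartheta=e^{-(\lambda_l-\rho/2)t}.$$
Thus $\Theta\le D_0+\Theta/2$, and so
$$\|y(T)-u(\varphi(T))\|_*\le2e^{-\rho T/2}D_0.$$

*Accuracy.* Every solution with $y(0)\in\mathcal Y$ has $\varepsilon\le2\zeta<1$. Apply Lemma 1 with $d=2n$ and $d'=\eta n$. Since $v_i=O(\mu B)$, equations (6) and (11) give
$$\frac{d}{dt}(e_i-v_i)=-\rho(e_i-v_i)+g_i+O_0(\rho\zeta\varepsilon)+O(\rho\mu B).$$
By (4),
$$\frac\varepsilon2\le\max_i\limsup_{t\to\infty}|e_i|\le\frac G\rho+C_0\zeta\varepsilon+C\mu B.$$
Choosing $\zeta$ so that also $C_0\zeta\le1/4$ proves (10). ∎

From now on, put $p=m-1$. The next lemma is a form of the classical transference principle [11].

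**Lemma 4.** *Assume (H2). Let $Q\ge1$ and $L=\log^{\kappa(p-1)}(2+Q)$. For every $s$ and every $y\in\mathbb R^p$, there is $z\in\mathbb Z^p$ with*
$$\|z-y\|\le CQ,\qquad|\langle z-y,h_s\rangle|\le CLQ^{1-p}.$$

*Proof.* Put $\ell=\log(2+Q)$. The body
$$\mathcal K=\{y:\ \|y\|\le Q,\ |\langle y,h_s\rangle|\le LQ^{1-p}\}$$
has volume at least $c\min\{Q^p,L\}\ge cL$. Let $\lambda_1,\dots,\lambda_p$ be as in Theorem 1. If $\lambda_1\le1$, applying (H2) to a nonzero integer vector in $\lambda_1\mathcal K$ gives
$$\lambda_1LQ^{1-p}\ge c_*(\lambda_1Q)^{1-p}\ell^{-\kappa}.$$
Hence $\lambda_1\ge c\ell^{-\kappa}$, which also holds if $\lambda_1>1$. By Theorem 1, $\lambda_p\le C/(L\lambda_1^{p-1})\le C$.

So $C\mathcal K$ contains $p$ linearly independent integer vectors. Expand $y$ in these vectors and round the coefficients. The resulting integer vector $z$ satisfies $z-y\in pC\mathcal K$. ∎

We can now prove the theorem. Put
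$$R=\Delta/\mu,\qquad q=\min\{d,(\mu d)^{-1/p}\},\qquad E_0=q^{1-p}/d.$$
By (H3), $1\le R\le cd$ and $q\ge1$. Since $E_0=\max\{d^{-p},\mu(\mu d)^{-1/p}\}$, we have
$$\Delta+E_0\le E\le\Delta+2E_0.$$
Moreover, $\mu q\le E_0$, with equality if $q<d$.

*Proof of (i).* Let $\Lambda_s$ be the set of values $\langle b,h_s\rangle\in[-3R,3R]$ with $b\in\mathbb Z^p$ and $\|b\|\le2q$. By (H2), some entry of $h_s$ is nonzero. Once the other $p-1$ entries of $b$ are fixed, at most $CR$ choices remain for the corresponding entry. Hence $|\Lambda_s|\le C_1Rq^{p-1}$, where we take $C_1\ge1$.

Choose $w$ uniformly from $W_\Delta$ and condition on the values $w_{i_s}$. For the remaining $N-m$ nodes, the variables $\nu_i=(w_{i_s}-w_i)/\mu$ are independent. Each is uniform on an interval of length $2R$ inside $[-2R,2R]$. Call such a node *typical* if
$$|\nu_i|\ge R/4\quad\text{and}\quad\operatorname{dist}(\nu_i,\Lambda_s)\ge q^{1-p}/(4C_1).$$
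Each condition excludes a set of length at most $R/2$. A typical node therefore exists with probability at least $1-2^{m-N}$. This event does not depend on $A$.

Let $i$ be typical and let $A\in\mathcal A_d$. The last term of (8) gives $\varepsilon\ge c\Delta$. There are two cases.

- If $\|b_i\|>2q$, then $q<d$, because $\|b_i\|\le2d$. Hence $\mu B\ge\mu q=E_0$.
- If $\|b_i\|\le2q$, then $\langle b_i,h_s\rangle$ either lies in $\Lambda_s$ or is at distance at least $R$ from $\nu_i$. Hence $|g_i|\ge\mu q^{1-p}/(4C_1)$, and $G/(\mu d)\ge cE_0$.

In both cases (8) gives $\varepsilon\ge cE_0$. Together with $\varepsilon\ge c\Delta$, this proves (i).

*Proof of (ii).* Let $n=\lfloor d/m\rfloor$ and $Q=\max\{1,cq\}$, where $c$ is the constant in (H3). Let $\hat w_s$ be the mean of $w_i$ over $\mathcal P_s$. The real vectors
$$y_i=\frac{\hat w_s-w_i}{\mu\langle h_s,h_s\rangle}\,h_s,\qquad i\in\mathcal P_s,$$
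sum to zero and satisfy $\|y_i\|\le CR$.

Order the nodes of $\mathcal P_s$ and round the partial sums of the $y_i$ by Lemma 4, rounding the empty sum and the full sum to $0$. Consecutive differences give vectors $z_i\in\mathbb Z^p$ such that
$$\sum_{i\in\mathcal P_s}z_i=0,\qquad\|z_i\|\le D:=\lceil C_2(R+Q)\rceil,$$
$$|w_i+\mu\langle z_i,h_s\rangle-\hat w_s|\le C\mu LQ^{1-p}.\tag{12}$$
The constant $C_2$ does not depend on $c$, and $1\le R,Q\le cd$. We can therefore fix $c$ so small that
$$8mD\le\eta n,\qquad\mu n\le\eta,\qquad\Delta\le\eta\mu n.$$

Give the network cores of size $n$. Let each $i\in\mathcal P_s$ receive links from exactly
$$d_{ir}=D+z_{ir}\in[0,2D]\tag{13}$$
arbitrarily chosen nodes of $\mathcal P_r$, for every $r\ne s$. Every node then has at most $\eta n$ incoming inter-cluster links and at most $2n\le d$ incoming links in total. Since $b_i=z_i-z_{i_s}$, estimate (12) gives
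$$\mu B\le2\mu D\le C(\Delta+E_0),\qquad\frac{G}{\mu n}\le CLE_0.$$
As $L\le C(\log d)^{\kappa(m-2)}$, Lemma 3 provides the required torus.

Finally, let the clusters have equal sizes and let $d=N$. Then $K_s=\mathcal P_s$, so the intra-cluster graphs are complete. It remains to realize (13) by an undirected bipartite graph between each pair of clusters. On both sides the degrees sum to $nD$ and are at most $2D$. We check the condition of Theorem 2.

If $|I|\ge2D$, the first sum is at most $nD$ and the second is at most $2D|I'|\le|I||I'|$. The case $|I'|\ge2D$ is symmetric. Otherwise the two sums total at most $8D^2\le nD$. So the bipartite graphs exist. ∎

**Remark 3.** Under its hypotheses, estimate (8) also shows the limits of the design in [1].

- A single solution with $\varepsilon=0$ forces both (A1) and (A2).
- Restoring (A2) gives $B=0$, but leaves an error of at least $c\max|w_i-w_{i_s}|/(\mu d)$. Any design of smaller order must violate (A2).
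- Suppose that (A1) and (A2) hold and that one link from $\mathcal P_r$ is added into a cluster $\mathcal P_s$ with at least two nodes. Then $\varepsilon\ge c|h(\Omega_{sr})|/d$, however small $\mu$ is.

### C. Proof of Proposition 1

Condition (H1) excludes only countably many hyperplanes. For nonzero $b\in\mathbb Z^p$, the points $y$ of a fixed ball with
$$|\langle b,y\rangle|<\|b\|^{1-p}\log^{-2}(2+\|b\|)$$
have volume at most a constant times $\|b\|^{-p}\log^{-2}(2+\|b\|)$. These volumes are summable. By the Borel–Cantelli lemma, almost every $y$ satisfies this inequality for only finitely many $b$. Also, almost every $y$ has $\langle b,y\rangle\ne0$ for all $b\ne0$. Such $y$ obey the bound in (H2) with $\kappa=2$.

Since $h$ is a non-constant rational function, the map $(\Omega_{sr})_{r\ne s}\mapsto h_s$ is a local diffeomorphism outside a null set. Preimages of null sets are therefore null, which proves the first claim.

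Now let $\Gamma=\cos$. For $m=2$, any two distinct frequencies work. For $m\ge3$ we use the classical norm argument for algebraic numbers [11]. Take a totally real number field $\mathbb K\subset\mathbb R$ of degree $p$, and let $\bar w=\gamma\xi$ with $\xi\in\mathbb K^m$. Then
$$2\gamma h(\Omega_{sr})=f(\xi_r-\xi_s)\in\mathbb K,\qquad f(x)=\frac{x}{1+x^2}.$$
The tuples of conjugates $(\xi^{(1)},\dots,\xi^{(p)})$, with $\xi^{(1)}=\xi$, are dense in $\mathbb R^{mp}$. For each $s$, consider
$$\det\big[\xi_r^{(l)}-\xi_s^{(l)}\big]_{l,\ r\ne s}\quad\text{and}\quad\det\big[f(\xi_r^{(l)}-\xi_s^{(l)})\big]_{l,\ r\ne s}.$$
These are real analytic functions on $\mathbb R^{mp}$. They are nonzero when the $\xi^{(l)}$ are the coordinate vectors with indices other than $s$. Hence all $2m$ determinants are nonzero on an open dense set, and so for a set of $\xi\in\mathbb K^m$ that is dense in $\mathbb R^m$.

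For such $\xi$, the first determinant implies that the frequencies are distinct and satisfy (H1). The second implies that $2\gamma\langle b,h_s\rangle$ is a nonzero element of $\mathbb K$ for every integer vector $b\ne0$. Its field norm is a nonzero rational number whose denominator is bounded independently of $b$. Its other $p-1$ conjugates have modulus at most $C\|b\|$. Thus $|\langle b,h_s\rangle|\ge c\|b\|^{1-p}$. ∎

### D. A resonant example

Condition (H1) cannot be omitted from (8). Take $\gamma=1$, $\Gamma=\cos+\sin$, the partition $\{1,2\},\{3\},\{4\}$, and $\bar w=(0,1,-1)$. Let $w=(-\mu/2,0,1,-1)$, and let $a_{13}=a_{14}=1$ be the only links. Then
$$\theta=\big(0,\,0,\,t,\,\tfrac\pi4-t\big),\qquad k_{13}=\mu\sin t,\qquad k_{14}=\mu\cos\big(\tfrac\pi4-t\big)$$
solves (1). The coupling equations follow by differentiation, and the input of node 1 is
$$\mu\sin^2t+\frac\mu2\cos2t=\frac\mu2.$$
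So for every $\mu>0$ the error is zero and the three clusters drift apart, although both (A1) and (A2) fail.

## IV. Topology design with static and adaptive coupling

The gain in Theorem 3 comes from the first harmonic of the learning rule. Without it, inter-cluster links do not improve the order of the error.

**Corollary 1.** *Let $\Gamma(0)>0$ and $\alpha=\beta=0$, as for static coupling. Assume (H1), and (H3) with $c$ small enough. For $w\in W_\Delta$, let $\omega$ be the largest frequency difference within a cluster. Every solution with any $A\in\mathcal A_d$ has $\varepsilon\ge c\omega/(\mu d)$. Some $A\in\mathcal A_d$ has a stable cluster torus of accuracy $C\omega/(\mu d)$.*

*Proof.* Here $h_s=0$, so $\omega/2\le G\le\omega$. The lower bound follows from (8). For the upper bound, apply Lemma 3 with cores of size $\lfloor d/m\rfloor$ and no inter-cluster links. ∎

When the number of clusters grows, the difference between the two kinds of coupling can be exponential.

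**Corollary 2.** *There is an absolute integer constant $C_*$ with the following property. Let $m\ge2$, $\gamma=1$, $\bar w_s=2^{-s}$, and $|\mathcal P_s|\ge C_*m$ for all $s$. Let $\mu$ be sufficiently small in terms of $m$, and let $w\in W_\mu$.*

*(i) For $\Gamma=\cos$, some network with in-degrees at most $2C_*m$ has a stable cluster torus of accuracy $2^{-m}$.*

*(ii) For $\Gamma\equiv1$, suppose that two frequencies in a cluster differ by at least $\mu$. If $1\le d\le2^m/C_*$, then no network in $\mathcal A_d$ has a solution with $\varepsilon\le2^{-m}$.*

*Proof.* (i) Here $h(0)=0$, and $0.24\le h'\le0.5$ on $[-\frac12,\frac12]$. Fix $s$. For $r=1,\dots,m-1$, the number
$$\tau_r=h(\Omega_{sr})-h(\Omega_{s,r+1})$$
is an integer combination of the entries of $h_s$. It lies between $0.24\cdot2^{-r-1}$ and $0.5\cdot2^{-r-1}$.

Start from $(\bar w_s-w_i)/\mu\in[-1,1]$ and successively subtract the nearest integer multiple of $\tau_1,\dots,\tau_{m-1}$. The first coefficient has modulus at most $17$, and the others at most $2$. This produces $z_i\in\mathbb Z^{m-1}$ with
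$$|z_i|_\infty\le19,\qquad|w_i+\mu\langle z_i,h_s\rangle-\bar w_s|\le\mu2^{-m-2}.$$
Choose $d_{ir}=19+z_{ir}$ and cores of size $n=C_*m$. For large $C_*$ and small $\mu$, Lemma 3 applies with $G\le\mu2^{-m-1}$ and $B\le38m$. Its constants $\eta$ and $C_0$ do not depend on $m$. So (10) is at most $2^{-m}$ when $C_*\ge C_0$ and $\mu$ is small enough.

(ii) We have $G\ge\mu/2$ and $B\le2d$. Estimate (7), which does not require (H1), gives
$$\frac1{2d}\le C_0\varepsilon+2C\mu d.$$
For $\mu$ small in terms of $m$, it follows that $\varepsilon\ge1/(4C_0d)$. This exceeds $2^{-m}$ if $C_*>4C_0$. ∎

## V. Discussion and outlook

For weak coupling and non-resonant cluster frequencies, the question at the end of [1] has a two-part answer. Plasticity does not allow exact clustering without (A1) and (A2). Under the hypotheses of Theorem 3, it does allow violations of the two conditions to cancel approximately on a stable torus, and (5) is the limit of this cancellation.

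The two bounds match up to constants when $m=2$ or $\kappa=0$. For almost all frequencies with $m\ge3$, they differ by a factor of at most $C(\log d)^{2(m-2)}$, and we have not determined the correct logarithmic correction. The constants are not explicit, and the stability is local. The design also needs accurate data, since a frequency uncertainty enters $G$ directly and must be of order at most $\mu d\,\varepsilon$ to guarantee an error $\varepsilon$.

Two regimes remain open. The example in Section III-D shows that resonances can cancel the oscillations, so resonant networks may obey a different law. For large $\mu d$, the links alter the cluster frequencies substantially, and the shifts $h_s$ then depend on the design itself.
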